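# One Construction for the Logical Calculus of Nervous Nets

Claude

*Autonomous unpublished manuscript*

McCulloch and Pitts asserted that every nervous net has a logical description, and that every logical expression meeting certain conditions is realized by a net. A short proof is given for their model: finite nets in discrete time, with positive thresholds and absolute inhibition. A single wiring rule, verified by one induction, takes the place of the separate constructions used for nets with and without circles. Nets without circles, started at rest, realize exactly the temporal propositional expressions. Arbitrary nets, started in a prescribed state, realize exactly the predicates given by finite recursions. Two synaptic delays always suffice, and one does not. Two of the original statements about circles need amendment, as examples show, and are proved in amended form.

## 1. Introduction

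The main result of McCulloch and Pitts (1943) answers two questions: what a given net does, and which behaviors a net can be built to show. It comprises their Theorems 1–3, for nets without circles, and their Theorems 8–10, for nets with circles. I refer to these as MP1, MP2, and so on.

The difficulty is one of timing. A truth function in disjunctive normal form takes two steps to evaluate, one for the conjunctions and one for the disjunction. This is harmless without circles. Within a circle, the value may be wanted after one step. The proof of MP9 declares the required recursions realizable without giving a net. Kleene (1956) found this part of the paper obscure and proceeded independently.

The simplest complete proof known to me joins two constructions.

- For nets without circles one uses delay chains followed by a normal form (Kleene, 1956; see Dehghani, 2026, for a recent account of the normal-form net).
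- For nets with circles one converts the expression into a finite automaton, and then takes a neuron for each pair consisting of a state and an input symbol (Minsky, 1967). Arbitrary patterns of afferent firing must be decoded into symbols, or handled by suitable weights (Kremer, 1995).

Neither construction does the work of the other. The first is too slow for a circle. The second keeps the automaton's state in permanent circulation, so it does not give MP2.

The proof below dispenses with the second construction and with the automaton. The terms of a full normal form exclude one another, so the number of them that fire is already the value of their disjunction. They can therefore be connected directly to the neurons that need this value, and the second step disappears. For nets without circles the resulting net is essentially Kleene's, and I claim no gain for that half taken alone. The simplification is that the same net now proves the other half too.

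The ingredients have precedents. Representing one state by several neurons is Minsky's device, called state-splitting by Goudreau et al. (1994). Ameloot and Van den Bussche (2015) make one neuron perform both a disjunction and a conjunction, in simulating automata without inhibition. Replacing a disjunction of exclusive terms by a sum is familiar from threshold circuits. Keeping one bit for each subexpression is standard in the temporal logic of the past (Havelund and Roşu, 2002). The point here is to split each *variable*, rather than each global state, and to let the pieces inhibit as well as excite. This creates no circles that were not already in the equations. No result from the literature is assumed.

## 2. The Theory: Nets Without Circles

The following assumptions hold throughout.

(1) A net has finitely many neurons and synapses. At each time t = 0, 1, 2, … a neuron fires (value 1) or is silent (value 0).

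(2) The *afferents* x₁, …, xₚ, with p ≥ 1, receive no synapses and fire arbitrarily. Their firing is the *input*. The remaining neurons are *inner*.

(3) Each inner neuron has an integer threshold θ ≥ 1. It fires at t + 1 exactly when the neurons firing at t have no inhibitory synapse and at least θ excitatory synapses upon it.

(4) The set of inner neurons firing at time 0 is prescribed. If it is empty, the net *starts at rest*.

A *predicate* P assigns to each input and each time t a truth value P(t), depending only on the input at times 0, …, t. The *action* of a neuron is the predicate saying that it fires. The delay S is defined by SP(0) = 0 and SP(t + 1) = P(t). A net *realizes P with lag d* if SᵈP is the action of one of its neurons, and P is *realizable* if this holds for some net and some d. This is the extended sense of McCulloch and Pitts. A *circle* is a directed cycle of synapses, possibly of length one.

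The *temporal propositional expressions* (TPE) are the predicates obtained from the afferents by the operations SP, P ∨ Q, P ∧ Q and P ∧ ¬Q. Call a truth function *quiet* if it is false when all its arguments are false.

A *system* is a finite list of predicates, called its *unknowns*. Each unknown y has a constant initial value y(0), a nonempty set of *arguments* among the afferents and unknowns, and an equation

$$y(t+1)=f_y(T),\qquad T=\text{the set of arguments of }y\text{ that are true at }t.$$

Here $f_y$ is any truth function, so it is quiet when $f_y(\varnothing)=0$. The system is *without circles* if the relation "is an argument of" has no cycles.

**LEMMA.** *For every system there is a net realizing all its unknowns with lag 1. If the system is without circles, its functions are quiet and its initial values are 0, then the net is without circles and starts at rest.*

We may suppose the functions quiet. If they are not, adjoin an unknown e with e(0) = 1 and e(t + 1) = e(t), and conjoin e(t) to every right side.

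Give each unknown y a *group* of neurons (y, R), one for each subset R of its arguments. The group of an afferent is that afferent alone. The wiring rule is this:

> For each argument z of y, every neuron in the group of z has one synapse upon (y, R), excitatory if z ∈ R and inhibitory otherwise. The threshold of (y, R) is $|R|+1-f_y(R)$.

The thresholds are positive because $f_y(\varnothing)=0$. At time 0 let one neuron of the group of y fire if y(0) = 1, and none otherwise.

We claim that, for every afferent or unknown z, *the number of neurons firing at t in the group of z is z(t)*. Assume this at t, and let T be the set of arguments of y then true. The neuron (y, R) escapes inhibition exactly when T ⊆ R, and it then receives |T| excitations. So it fires at t + 1 exactly when R = T and $f_y(T)=1$. The number firing in the group of y is thus $f_y(T)=y(t+1)$, and the claim follows by induction.

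Finally, for each y add a neuron of threshold 1, initially silent and excited by the group of y. Its action is Sy. These added neurons send no synapses, and every other synapse runs from the group of an argument of some y to the group of y. A circle in the net would therefore give one in the system. ∎

This is the only construction needed for the theorems.

**THEOREM 1 (MP1).** *In a net without circles that starts at rest, every action is a TPE.*

Any quiet function of TPE is a TPE. Indeed, each true row of its table contains a true argument, so the conjunction describing that row can be formed with P ∧ Q and P ∧ ¬Q. Take the disjunction of these conjunctions, or x₁ ∧ ¬x₁ if there are none.

By (3) and (4), the action of an inner neuron is S applied to a quiet function of the actions of the neurons synapsing upon it. As there are no circles, induction from the afferents completes the proof. ∎

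**THEOREM 2 (MP3).** *Every TPE is a truth function of finitely many predicates Sᵏxⱼ, k ≥ 0. Such a function is a TPE if and only if it is quiet.*

The three binary operations are quiet, so S distributes over them, at time 0 as well as later. Moving each S inward turns a TPE into a quiet function of the Sᵏxⱼ. In particular a TPE is false when the input is always silent, whereas a function that is not quiet is then true. That quiet functions give TPE was shown above. ∎

**THEOREM 3 (MP2).** *Every TPE is realized with lag 2 by a net without circles that starts at rest. Conversely, every predicate realized by such a net, with any lag, is a TPE.*

Write the TPE P as a quiet function of the Sᵏxⱼ with k ≤ h. Apply the lemma to the unknowns Sᵏxⱼ, 1 ≤ k ≤ h, and SP. The resulting net has S²P as an action.

Conversely, if SᵈP is an action, it is a quiet function of the Sᵏxⱼ by Theorems 1 and 2. Evaluate it at t + d, having silenced the input after t, which does not change P(t). The arguments with k < d become 0 and the others become Sᵏ⁻ᵈxⱼ(t). So P is a TPE by Theorem 2. ∎

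## 3. The Theory: Nets with Circles

The lemma already allows circles. For example, the equation y(t + 1) = y(t) ⊕ x(t), with y(0) = 0 and ⊕ the exclusive "or", counts the firings of x modulo 2. Apart from neurons that never fire, the group of y consists of two neurons a and b of threshold 1. The neuron a is excited by x and inhibited by a and b, while b is excited by a and b and inhibited by x. Neither has y as its action, but a(t) + b(t) = y(t) at every t.

Consider now any net. Its *state* q(t) is the set of inner neurons firing at t. Writing x(t) for the values of the afferents, assumption (3) gives

$$q(t+1)=F(q(t),x(t)),$$

where each component of F is a quiet truth function. Let q₀ be the initial state.

**THEOREM 4 (MP8, amended).** *The action of an inner neuron c holds at t if and only if there is a sequence φ(0), …, φ(t) of sets of inner neurons such that*

$$\varphi(0)=q_0\ \wedge\ (\forall u<t)\,[\varphi(u+1)=F(\varphi(u),x(u))]\ \wedge\ c\in\varphi(t).$$

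*If a set of inner neurons meets every circle, and the other inner neurons are initially silent, then the actions of the latter are TPE in the afferents and the actions of that set.*

By induction on u, the first two conditions hold exactly when φ(u) = q(u) for all u ≤ t. For the second assertion, regard the given set as afferents and apply Theorem 1. ∎

The shape of this formula is due to McCulloch and Pitts. Their φ, however, records only a smallest set of neurons meeting every circle, sampled every n steps. This rests on their equation (3), according to which the present state of that set is fixed by its state n steps earlier and a bounded stretch of recent input. That equation can fail. (Kleene, 1956, already reported an apparent counterexample to this part of their paper.)

Let c have threshold 2, with two excitatory synapses from each of x₁ and c′, and one from each of x₂ and c. Let c′ repeat c one step later, and start at rest. Then {c} meets every circle, and

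$$c(t+1)=x_1(t)\ \vee\ Sc(t)\ \vee\ (c(t)\wedge x_2(t)).$$

If their equation held for n it would hold for 2n, so take n even. Fix a large t, and let x₂ fire only at t − 1. If x₁ never fires, neither does c. If x₁ fires only at t − 2k, with k large, then up to time t the neuron c fires exactly at t − 2k + 1, t − 2k + 3, …, t − 1 and at t. The two cases share the recent input and the value c(t − n) = 0, but differ in c(t). This is why φ records the whole state in Theorem 4.

We turn to realizability. Call a finite series of predicates P₁, …, Pᵣ *closed* if there is an n ≥ 1 such that, for t ≥ n, each Pᵢ(t) is a fixed function of

$$t \bmod n,\qquad x_j(t-k)\ \ (0\le k\le n),\qquad P_j(t-k)\ \ (1\le k\le n),$$

where j runs over all the afferents and all the members of the series respectively.

**THEOREM 5 (MP9, amended).**

*(a) The actions of the inner neurons of a net form a closed series. In fact each is, at t + 1, a quiet function of the afferents and of these actions at t.*

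*(b) All members of a closed series are realized with lag 2 by one net with a suitable initial state.*

*(c) A predicate is realizable if and only if it belongs to a closed series.*

Part (a) restates assumption (3).

For (b), let Cₘₙ(t) say that t ≡ m (mod n). Take as unknowns the Cₘₙ, 0 ≤ m < n, and the SᵏQ, 1 ≤ k ≤ n, where Q is an afferent, a member of the series, or the constant predicate 1. They have constant initial values and satisfy

$$C_{mn}(t+1)=C_{m-1,n}(t),\qquad S^kQ(t+1)=S^{k-1}Q(t),$$

with m − 1 read modulo n. These equations form a system provided each Pᵢ(t) is determined by the values of the afferents and unknowns at t. Those values reveal t mod n and, through Sⁿ1, whether t ≥ n. If t ≥ n, they determine Pᵢ(t) because the series is closed. If t < n, they reveal t and the whole input so far, which again determine Pᵢ(t). The lemma now makes each S²Pᵢ an action.

For (c), one direction is (b). For the other, let SᵈP be the action of a neuron. Then P(t) is found by running the net from the state q(t), with input x(t) followed by silence, and inspecting that neuron d steps later. So for t ≥ 1 it is a fixed function of x(t), x(t − 1) and q(t − 1). Hence P and the actions of the inner neurons form a closed series, with n = 1. ∎

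MP9 is written in a notation of classes. I read its condition as the original proof uses it, namely as their recursion (4): each member of the series is a quiet function of a bounded stretch of input and of the members n steps earlier. The form in (a) is a special case of that condition. The condition in turn implies closedness, on replacing n by a large multiple, even if the function is allowed to depend on t mod n. Thus (a) gives its necessity and (b) its sufficiency. The amendment is that sufficiency must allow a lag, which their formula (12) omits. Section 4 shows that it is otherwise false.

**THEOREM 6 (MP10).** *Let P be built from the afferents and the predicates Cₘₙ by the delay S, arbitrary truth functions, and the operations*

$$(\exists Q)(t)=(\exists u\le t)\,Q(u),\qquad (\forall Q)(t)=(\forall u\le t)\,Q(u).$$

*Then P is realized with lag 2 by a net with a suitable initial state. The same holds if P also contains constant sentences s, each supplied as the initial value of a designated neuron.*

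Let n be a common multiple of the moduli in P. For t ≥ 1 we have SQ(t) = Q(t − 1) and

$$(\exists Q)(t)=Q(t)\vee(\exists Q)(t-1),\qquad (\forall Q)(t)=Q(t)\wedge(\forall Q)(t-1).$$

By induction on its length, each subexpression of P is therefore determined at t by t mod n, by x(t), and by the subexpressions at t − 1. The subexpressions form a closed series, and Theorem 5(b) applies.

A constant sentence s is first treated as one more afferent. In the finished net, give that neuron threshold 1 and a single excitatory synapse from itself, so that it keeps its initial value. ∎

These expressions include the whole class K of MP10, and allow unrestricted negation besides.

## 4. Consequences

The lag 2 cannot be lowered, even for a TPE and even with circles. Suppose S(x₁ ⊕ x₂) were the action of a neuron, necessarily an inner one. It would fire at time 1 if x₁ were the only afferent firing at time 0, and also if x₂ were. So neither of them inhibits it, nor does any inner neuron that fires initially. It would then fire when both did, a contradiction. Lag 0 is excluded too, since one relay would turn it into lag 1. The predicate S(x₁ ⊕ x₂) satisfies the recursion of MP9, so that theorem does need a lag.

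Nor can the initial activity in Theorems 5 and 6 be avoided. Suppose a net starting at rest realized ∀x₁ with lag d. If x₁ always fires, the realizing neuron fires at time d. Put one silent moment before this input. Since thresholds are positive, all activity is merely postponed, and the neuron fires at d + 1 although (∀x₁)(1) is now false.

The lemma also gives the replacements by ordinary nets in MP4–MP7. A finite net with relative inhibition is a system as it stands. Extinction, facilitation and temporal summation of bounded duration require further unknowns that record recent firings. An alterable synapse requires one unknown that records whether it has yet become effective. In each case, for a prescribed initial condition, an ordinary net reproduces every action one step later, whether or not circles are present.

## Literature

Ameloot, T. J. and J. Van den Bussche. 2015. Positive neural networks in discrete time implement monotone-regular behaviors. arXiv:1502.06094.

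Dehghani, N. 2026. Neural logic, invariance, and the retina—McCulloch and Pitts. arXiv:2609.02183.

Goudreau, M. W., C. L. Giles, S. T. Chakradhar and D. Chen. 1994. First-order versus second-order single-layer recurrent neural networks. *IEEE Trans. Neural Networks* **5**, 511–513.

Havelund, K. and G. Roşu. 2002. Synthesizing monitors for safety properties. *TACAS 2002*, Lecture Notes in Computer Science **2280**, 342–356.

Kleene, S. C. 1956. Representation of events in nerve nets and finite automata. In *Automata Studies*, 3–41. Princeton University Press. Earlier version: RAND RM-704, 1951.

Kremer, S. C. 1995. On the computational power of Elman-style recurrent networks. *IEEE Trans. Neural Networks* **6**, 1000–1004.

McCulloch, W. S. and W. Pitts. 1943. A logical calculus of the ideas immanent in nervous activity. *Bull. Math. Biophysics* **5**, 115–133.

Minsky, M. L. 1967. *Computation: Finite and Infinite Machines*, Chapter 3. Prentice-Hall.
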